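# Tight query bounds for quantum cross-validation of ridge regression with few folds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Gao and Wen choose the hyperparameter of ridge regression from $L$ candidates by quantum $K$-fold cross-validation. Their cost is $L\kappa^5/\epsilon^4$, up to logarithms, when all training matrices have condition parameter $O(\kappa)$. We determine how far this can be improved in their model, which has an $N\times M$ design with bounded entries, a balanced response, prescribed folds, and a penalty between $NM/\kappa^2$ and $NM$. For a small absolute constant $c_0$, all $2\le K\le c_0\kappa^2$ and all $\epsilon\le c_0$, the worst-case quantum query complexity is
$$\tilde\Theta\Big(\frac{\kappa^2}{\epsilon}\min\Big\{1,\frac{\kappa}{K}\Big\}\Big).$$
The upper bound does not depend on $L$. The lower bound holds for two candidates, even on well-conditioned data that the model fits well. We also give a classical algorithm that reads $\tilde O(\kappa^4/\epsilon^2)$ entries for every $K$, which is optimal up to logarithms for $K\le\kappa$. At small fixed error, the quantum query speedup is therefore quadratic for $K\le\kappa$. We prove that it is more than quadratic for $K=\Theta(\kappa^\sigma)$ with $1<\sigma<2$.

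## 1 Introduction

Quantum linear system solvers [1] soon led to quantum algorithms for least squares fitting [2]. In practice a fit is usually regularized, and the amount of regularization must itself be learned. The cost of a quantum learning algorithm should therefore include the cost of choosing its hyperparameter.

For ridge regression (RR), Yu, Gao and Wen [3] addressed this by running all turns of $K$-fold cross-validation in superposition. They assume entry access to a bounded $N\times M$ design whose nonzero singular values are at least $(N+M)/\kappa$. Comparing $L$ candidates to error $\epsilon$ then costs $L\kappa'^4\kappa/\epsilon^4$, up to logarithms, where $\kappa'$ is the corresponding parameter of the training matrices. To obtain $\kappa'=O(\kappa)$ they take $K=\Omega(\kappa^2)$. The usual choices, however, are $K=5$ and $K=10$.

Several later works treat related tasks. Chakraborty, Morolia and Peduri [5] used singular value transformation [4] to prepare the fitted state at a cost nearly linear in $\kappa$, with the hyperparameter given. Shao and Xiang [6] choose the hyperparameter by criteria such as generalized cross-validation, and Chen et al. [7] use the training residual. Chen and de Wolf [8] proved lower bounds for outputting regression coefficients. On the classical side, algorithms with length-squared sampling solve low-rank regression with polynomial overhead [9], [10], [11]. Chakrabarti et al. [12] recently showed that a quartic overhead is necessary for sampling from the solution, but their bounds do not cover scalar outputs. None of these works bounds the cost of $K$-fold validation from below.

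In this paper we find that cost as a function of $K$. For large $\kappa$ and small $\epsilon$, the query bounds are as follows.

| Folds | Quantum | Classical |
|---|---|---|
| $2\le K\le\kappa$ | $\tilde\Theta(\kappa^2/\epsilon)$ | $\tilde\Theta(\kappa^4/\epsilon^2)$ |
| $\kappa\le K\le c_0\kappa^2$ | $\tilde\Theta(\kappa^3/(K\epsilon))$ | $\tilde O(\kappa^4/\epsilon^2)$, and $\Omega\big(\kappa^5/(K\log^3\kappa)\big)$ if $K\le c_0\kappa^2/\log^2\kappa$ |

Thus validation with few folds costs the square of training. Adding folds does not help until $K$ reaches $\kappa$, and after that it makes the quantum task cheaper. The classical algorithm uses fewer queries than the quantum bound of [3], so this task has no exponential query speedup.

Two constructions carry the results. The first places the folds at the vertices of a simplex, so that removing any one fold magnifies a weak signal in the others. The second is an unbiased sparse iteration that trains many models on shared entry queries.

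Our results have three caveats. First, we count queries, in the worst case over all dimensions. Second, the folds are prescribed, as in [3], and our lower bounds do not apply to randomly reshuffled folds. Third, the classical bounds do not match when $K\gg\kappa$.

## 2 Review of ridge regression and cross-validation

Let $X\in[-1,1]^{N\times M}$ and $y\in[-1,1]^N$. A query returns one entry of $X$ or $y$, and a quantum algorithm may query in superposition. Throughout, $y$ is *balanced*, meaning $\|y\|^2\ge N/4$. The rows are divided into $K\ge2$ consecutive folds $S_1,\dots,S_K$ of equal size. Put
$$A=\frac{X}{\sqrt{NM}},\qquad b=\frac{y}{\sqrt N},\qquad \mu=\frac{\alpha}{NM}\in[\kappa^{-2},1],$$
where $\alpha$ is the ridge penalty and $\kappa\ge2$. For $M=\Theta(N)$ this is the range used in [3], up to constants.

Let $A_l$ consist of the rows of $A$ in $S_l$, and let $A_{-l}$ be $A$ with those rows set to zero. The $l$th model is
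$$w_l=G_l^{-1}A_{-l}^Tb,\qquad G_l=A_{-l}^TA_{-l}+\mu I .$$
The held-out predictions are $\hat y=\sqrt N\,\hat b$, where $\hat b$ has blocks $A_lw_l$. The error function of [3] is
$$E(\mu)=\frac{\|b-\hat b\|^2}{\|b\|^2+\|\hat b\|^2}=1-\frac{2J}{D},\qquad D=\|b\|^2+\|\hat b\|^2,\quad J=b^T\hat b .$$
Since $\|w_l\|\le\kappa/2$, we have
$$|\hat y_i|\le\kappa/2,\qquad 1/4\le D\le\kappa^2,\qquad |J|\le D/2. \tag{1}$$

For $0<\epsilon<1$ we consider two tasks, each to be solved with probability at least $2/3$.

* *Evaluation:* given $\mu$, output $E(\mu)$ within $\epsilon$.
* *Selection:* given $L$ candidates, output one whose error is within $\epsilon$ of the smallest.

Our bounds are expressed through
$$\Gamma=\min\{\kappa,\;1+\kappa^2/K\}.$$
A tilde hides powers of $\log(\kappa/\epsilon)$, and $C$ denotes absolute constants. We call an input *well conditioned* if the nonzero singular values of $X$ and of every $X_{-l}=\sqrt{NM}A_{-l}$ lie in $[(N+M)/\kappa,\,N+M]$. Our lower bounds hold under this promise, and our algorithms do not need it.

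## 3 Lower bounds

We first build a data set around an arbitrary list of examples, called the core. Two choices of core then give the two lower bounds.

### 3.1 Construction: folds on a simplex

Let $n$ be the power of two with $\kappa^2/256<n\le\kappa^2/128$, and suppose that $\kappa$ is large and $K\le n$. Let $H$ be a $\pm1$ Hadamard matrix of order $n$ with rows $H_1,\dots,H_n$, and let $\mathbf 1\in\mathbb R^n$ be the all-ones vector. Put
$$\bar H=\frac1K\sum_{l\le K}H_l,\qquad a=\max\{1/K,\,1/\kappa\}.$$
A *core* is a list of $R$ pairs $(z,\zeta)\in[-1,1]^{2n}\times[-1,1]$, where $4n$ divides $R$. The features lie in $\mathbb R^{2n}\oplus\mathbb R^n\oplus\mathbb R^n$. Fold $l$ contains four groups of $R$ rows:

(1) the core rows $(z,0,0)$, with responses $\zeta$;

(2) copies of the *probe* $\big((0,a\mathbf 1),\ \tfrac12(H_l-\bar H),\ 0\big)$, with response $0$;

(3) copies of the *anchor* $(0,0,\mathbf 1)$, with response $1$;

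(4) the rows of a Hadamard matrix of order $4n$, repeated equally often, with response $0$.

Thus $N=4KR$. Group (3) makes $y$ balanced, and group (4) gives
$$A^TA\succeq A_{-l}^TA_{-l}\succeq I/(32n)\succeq4I/\kappa^2.$$
Finally, repeat every column $N/(4n)$ times, so that $M=N$. This preserves $AA^T$, and hence all predictions and the nonzero singular values of $A$ and $A_{-l}$. The resulting input is well conditioned for every core. We do all calculations before the repetition.

The middle blocks of the probes sum to zero. A model can use this block to cancel a common offset on the $K-1$ training probes, but the held-out probe then receives $K$ times that offset. The penalty suppresses this effect only when $K$ is at least of order $\kappa$.

To make this precise, let $\Sigma$, $\mathbf c$ and $q$ be the core averages of $zz^T/(4n)$, $\zeta z/\sqrt{4n}$ and $\zeta^2$. Put $h=(0,\mathbf 1)/\sqrt n$ and
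$$\nu=\frac1{4n}+\frac{4K\mu}{K-1},\qquad \beta=16\nu K(K-1),\qquad u=\frac1{1+4\nu},$$
$$g=\frac a2\Big(1+\frac{K-1}{1+\beta}\Big),\qquad \chi=\frac{a^2\beta}{4(1+\beta)} .$$
Our two candidates are $\mu_1=\kappa^{-2}$ and the value $\mu_2$ at which $\nu=1/36$. The following lemma is proved in Appendix A.

**Lemma 1.** (Simplex amplification) *Write $w_l=(v,v_l',v'')$. Then*
$$v=(\Sigma+\nu I+\chi hh^T)^{-1}\mathbf c,$$
*and the prediction on the held-out probe is $p=g\,h^Tv$. Moreover, $\|v''\|=2u$ and $\|v_l'\|=\vartheta|p|$, where $\vartheta\in[0,6]$ is independent of $l$ and of the core. The error is*
$$E(\mu)=1-\frac{2(u+\mathbf c^Tv)}{1+q+u^2+p^2+v^T\Sigma v+\|w_l\|^2/(4n)} . \tag{2}$$
*At $\mu_1$ we have $\nu=\Theta(\kappa^{-2})$, $\chi=O(\kappa^{-2})$ and $g=\Theta(\Gamma/\kappa)$. At $\mu_2$ we have $u=9/10$ and $g=O(1)$.*

### 3.2 Instance 1: a biased coin

**Theorem 1.** (Cost of cross-validation) *There is an absolute constant $c_0>0$ with the following property. Let $2\le K\le c_0\kappa^2$ and $\epsilon\le c_0$. For infinitely many $N=M$, both evaluation at $\mu_1$ and selection between $\mu_1$ and $\mu_2$ require $\Omega(\kappa\Gamma/\epsilon)$ quantum queries and $\Omega(\kappa^2\Gamma^2/\epsilon^2)$ classical queries. This holds even for well-conditioned inputs with $E(\mu_1),E(\mu_2)\le1/30$.*

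*Proof.* Taking $c_0$ small ensures that $K\le n$ and that $\Gamma$ exceeds any desired constant. In the core, set $\zeta=1/10$ and let the first $n$ coordinates of each $z$ be zero. Let all other coordinates be independent signs of mean $\theta$.

We first evaluate (2) at the limits of $\Sigma$ and $\mathbf c$ as $R\to\infty$. There $\mathbf c=\theta h/20$, and $h$ is an eigenvector of $\Sigma$ with eigenvalue $(1+(n-1)\theta^2)/(4n)$. Hence $v=\omega h$, where
$$\omega=\frac{\theta/20}{\frac{1+(n-1)\theta^2}{4n}+\nu+\chi}.$$
Using the values of $\nu,\chi,g$ at $\mu_1$, define
$$\theta_*=\frac{20}{g}\Big(\frac1{4n}+\nu+\chi\Big)=\Theta\Big(\frac1{\kappa\Gamma}\Big),$$
and write $\theta=\theta_*x$ with $x\in[0,1]$. The $O(\cdot)$ bounds that follow hold both for functions of $x$ and for their first derivatives.

At $\mu_1$ we have $p=x/(1+\delta x^2)$, where $\delta=O(\Gamma^{-2})$ is nonnegative and independent of $x$. Thus $\omega=p/g=O(\kappa/\Gamma)$. It follows that $\mathbf c^Tv$, $v^T\Sigma v$, $\|w_l\|^2/(4n)$ and $1-u$ are all $O(\Gamma^{-2})$. At $\mu_2$, both $\omega$ and $p$ are $O(\theta_*)$. Equation (2) now gives
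$$E(\mu_1)=\frac{0.01+x^2}{2.01+x^2}+O(\Gamma^{-2}),\qquad E(\mu_2)=\frac1{91}+O(\Gamma^{-2}).$$
The first fraction equals $1/101$ at $x=0.1$ and $1/41$ at $x=0.2$. On $[0.05,0.22]$ it is below $0.029$ and has derivative above $0.04$.

For large $\Gamma$, the difference $\Delta=E(\mu_1)-E(\mu_2)$ therefore has a zero $x_0\in[0.1,0.2]$. Both $\Delta$ and $E(\mu_1)$ have derivative at least $1/30$ on $[0.05,0.22]$. Put $x_\pm=x_0\pm60\epsilon$. Then $\pm\Delta(x_\pm)\ge2\epsilon$, and the two values of $E(\mu_1)$ differ by at least $4\epsilon$.

Expression (2) is continuous in $\Sigma$ and $\mathbf c$. For all large $R$, the actual errors are thus within $\epsilon/4$ of their limits with probability $0.99$, and then the promise holds. An algorithm for either task yields a test whose acceptance probabilities at $\theta_\pm=\theta_*x_\pm$ differ by at least $0.3$.

We finish with the standard argument for approximate counting [13], [14]. Every input entry is a constant or one of the random signs. The acceptance probability of a $T$-query quantum algorithm is therefore a polynomial in $\theta$ of degree at most $2T$, with values in $[0,1]$ on $[-1,1]$. By Bernstein's inequality its derivative is $O(T)$ on $[-1/2,1/2]$. Hence $T=\Omega(1/(\epsilon\theta_*))$.

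For a classical algorithm, each new sign adds $O((\theta_+-\theta_-)^2)$ to the relative entropy between the two transcripts. Pinsker's inequality gives $T=\Omega(1/(\epsilon\theta_*)^2)$. ∎

### 3.3 Instance 2: weakly correlated blocks

When $K\gg\kappa$, a different core gives a stronger classical bound. It hides a weak form of the Forrelation problem of Aaronson and Ambainis [15] in the column sums of one block and the row sums of another. A Hadamard block acting on hidden row sums also appears in [12]. The proof is in Appendix B.

**Theorem 2.** (Classical cost beyond $K=\kappa$) *Let $2\le K\le c_0\kappa^2/\log^2\kappa$, with $c_0$ sufficiently small, and let $\epsilon\le1/200$. For infinitely many $N=M$, both evaluation at $\mu_1$ and selection between $\mu_1$ and $\mu_2$ require $\Omega(\kappa^3\Gamma/\log^3\kappa)$ classical queries, even on well-conditioned inputs.*

## 4 Algorithms

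An *$\epsilon$-evaluator* takes $\mu$ and returns both $D$ and $J$ within $\epsilon D$, with probability at least $2/3$. We give a quantum evaluator and a classical one, and then use them to learn the whole error curve.

### 4.1 Algorithm 1: a quantum evaluator

Let $\mathcal A=\bigoplus_lA_{-l}$ and $\mathcal B=\bigoplus_l\sqrt K A_l$. Let $\Pi$ be the isometry $b\mapsto(b,\dots,b)/\sqrt K$. Then
$$\hat b=\mu^{-1/2}\,\mathcal B\,\big[\sqrt\mu\,(\mathcal A^T\mathcal A+\mu I)^{-1}\mathcal A^T\big]\,\Pi b, \tag{3}$$
$$b-\hat b=\Big(I+\frac1{K\mu}\,\mathcal B\big[\mu(\mathcal A^T\mathcal A+\mu I)^{-1}\big]\mathcal B^T\Big)\big[\mu(AA^T+\mu I)^{-1}\big]b. \tag{4}$$
Equation (3) is the definition of $\hat b$. Equation (4) is a form of the known block deletion formula (see [16]). To check it, let $w$ be the fit on all the data, with residual $r=b-Aw=\mu(AA^T+\mu I)^{-1}b$. The normal equations give $G_lw=A_{-l}^Tb+A_l^Tr_l$, and so $b_l-A_lw_l=r_l+A_lG_l^{-1}A_l^Tr_l$.

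The algorithm has four steps.

(1) Block-encode $A$, $\mathcal A$, $\mathcal B$ and $b$. For a $k\times k'$ matrix $Z$ with entries in $[-1,1]$, two queries encode $Z/\sqrt{kk'}$. One prepares a uniform row index, rotates an ancilla to amplitude $Z_{ij}$, erases the entry, and projects the column index onto the uniform state. Controlling on the fold index, as in the parallel simulation of [3], costs no further queries.

(2) Implement the bracketed matrices within a small multiple of $\epsilon/\Gamma$ by singular value transformation.

(3) Use (3) if $\Gamma=\kappa$, and (4) otherwise. Products and linear combinations of the encodings give encodings of $\hat b$ and $b-\hat b$ with known normalizations $O(\Gamma)$.

(4) Estimate $\|b\|$, $\|\hat b\|$ and $\|b-\hat b\|$ within a small multiple of $\epsilon$, and compute $D$ and $J$.

### 4.2 Query complexity of algorithm 1

A real polynomial of degree $d$ and definite parity, bounded by one on $[-1,1]$, can be applied to the singular values of an encoded matrix with $O(d)$ uses of the encoding [4]. We need the functions $\sqrt\mu\,x/(x^2+\mu)$ and $\mu/(x^2+\mu)$. Both are analytic and $O(1)$ in the strip $|\mathrm{Im}\,x|\le\sqrt\mu/2$. Their Chebyshev truncations of degree $O(\kappa\log(\kappa/\epsilon))$, slightly rescaled, therefore suffice in step (2).

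Amplitude estimation finds an amplitude within $O(1/t)$ from $t$ uses of a circuit [17]. Step (4) thus takes $O(\Gamma/\epsilon)$ uses. The three norms are $O(\sqrt D)$ and $D\ge1/4$, so we obtain an $\epsilon$-evaluator with $O(\kappa\Gamma\epsilon^{-1}\log(\kappa/\epsilon))$ queries.

### 4.3 Algorithm 2: a classical evaluator

We write RR as a skew-symmetric system and solve it by an iteration with sparse, unbiased updates. Random sparsification of iterations is studied in [18], [19], and sampling both examples and features is used in [20]. Here we cannot read even one full column. Moreover, rare coordinates can be $\kappa$ times larger than typical ones.

Large coordinates, however, are cheap to recognize. The next lemma exploits this by a form of the Russian roulette method from Monte Carlo simulation. It is proved in Appendix C. For a random vector $V$, we write $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$.

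**Lemma 2.** (Thinning) *Let $m$ be a probability distribution on a finite set $\mathcal Z$, let $d\ge1$ be an integer, and let $F:\mathcal Z\to[0,2^d]$. A $j$-test takes at most $4^j$ points and, with probability at least $1-32^{-d}$, estimates $F$ at all of them within $2^{j-1}$.*

*With one $j$-test for each $j=1,\dots,d$, one can produce random points $z_k$ and weights $\rho_k\in\{1,4^{-1},\dots,4^{-d}\}$, at most $4^j$ of which equal $4^{-j}$, with the following properties.*

*(i) For every function $\varphi$ from $\mathcal Z$ to a Hilbert space,*
$$\mathbb E\sum_k\rho_k\varphi(z_k)=\int\varphi\,dm,\qquad \operatorname{Var}\sum_k\rho_k\varphi(z_k)\le C\int\frac{\|\varphi\|^2}{1+F^2}\,dm .$$

*(ii) With probability at least $1-16^{-d}$, every $k$ satisfies $1/\rho_k\le4(1+F(z_k)^2)$.*

Now let $\mathcal Z$ be the disjoint union of the rows and columns of $X$. Let $m$ give mass $1/(2N)$ to each row and $1/(2M)$ to each column. For fold $l$, define a kernel by
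$$T(i,j)=-T(j,i)=2\mu^{-1/2}X_{ij}\qquad(i\notin S_l\text{ a row},\ j\text{ a column}),$$
and set it to zero elsewhere. It acts as a skew-symmetric integral operator on $L^2(m)$, and $|T(z,z')|\le2\kappa$.

Extend $y$ by zero on the columns. By the normal equations, $f^*=(I+T)^{-1}y$ has row part $\sqrt N(b-A_{-l}w_l)$ and column part $\sqrt{\mu M}\,w_l$. For $i\in S_l$ it follows that
$$\hat y_i=\langle q_i,f^*\rangle,\tag{5}$$
where $q_i(j)=2\mu^{-1/2}X_{ij}$ on the columns and $q_i=0$ on the rows.

The following *predictor* treats a list of rows $i_1,\dots,i_s$ together. Let $T_r$ be the kernel for the fold containing $i_r$. The predictor stores a sparse function $f^t=(f^t_1,\dots,f^t_s):\mathcal Z\to\mathbb R^s$. For $x\in\mathbb R^s$ write $|x|_s^2=\frac1s\sum_rx_r^2$, and put
$$\|f\|_1=\int|f|_s\,dm,\qquad B_t=2+2\kappa\|f^t\|_1,\qquad \phi^t_r=y-T_rf^t_r .$$
To *sample* $\phi^t(z)$, draw $z'$ with probability proportional to $m(z')|f^t(z')|_s$ and return
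$$\Big(y(z)-\|f^t\|_1\,T_r(z,z')\frac{f^t_r(z')}{|f^t(z')|_s}\Big)_{r\le s}.$$
The second term is omitted if $f^t=0$. The sample is unbiased and has $|\cdot|_s$-norm at most $B_t$. It costs at most two queries, since one entry of $X$ determines all the $T_r(z,z')$.

(1) Set $f^0=0$, $\eta=1/(5\kappa^2)$ and $t_0=\lceil2\eta^{-1}\ln(2\kappa/\epsilon)\rceil$. Perform steps (2) and (3) for $t=0,\dots,t_0-1$.

(2) Apply Lemma 2 with $F=|\phi^t|_s$ and $d=\lceil\log_2B_t\rceil$. At each point, a $j$-test takes the median of the norms of $O(d)$ averages, each of $O(B_t^24^{-j})$ samples.

(3) Let $\Phi_k$ be the average of $\lceil B_t^2\rho_k\rceil$ fresh samples of $\phi^t(z_k)$. Set
$$\psi^t=\sum_k\rho_k\Phi_k\frac{1_{\{z_k\}}}{m(z_k)},\qquad f^{t+1}=(1-\eta)f^t+\eta\psi^t .$$

(4) For each $r$, estimate $\langle q_{i_r},f^{t_0}_r\rangle$ by importance sampling from the distribution proportional to $m|f_r^{t_0}|$. Use $\lceil(2\kappa\int|f^{t_0}_r|\,dm)^2/s\rceil$ samples, and output their average $Y_r$.

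**Lemma 3.** (Shared prediction) *There is a deterministic vector $\tilde y$, independent of the list, with $\|\tilde y-\hat y\|_\infty\le\epsilon$, such that $\mathbb EY_r=\tilde y_{i_r}$ and $\operatorname{Var}Y_r\le Cs$. The predictor makes $O(s+\sum_{t\le t_0}B_t^2\log^2B_t)$ queries, and $\mathbb EB_t^2=O(\kappa^2)$ for every $t$.*

The proof is in Appendix D. The evaluator applies thinning once more, now to the predictions.

(5) Apply Lemma 2 to the uniform distribution on rows, with $F=|\tilde y|\le\kappa$ and $d=\lceil\log_2\kappa\rceil$. A list of at most $4^j$ rows is predicted with variance $O(4^j)$. A median of means over $O(d)$ runs of the predictor is therefore a $j$-test.

(6) Run the predictor twice, independently, on the resulting rows $z_1,\dots,z_s$. From the outputs $Y,Y'$ form
$$\hat D=\sum_k\rho_k\,(y_{z_k}^2+Y_kY'_k),\qquad \hat J=\sum_k\rho_k\,y_{z_k}Y_k .$$

(7) Average $O(\epsilon^{-2}\log^2\kappa)$ independent repetitions of steps (5) and (6).

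### 4.4 Query complexity of algorithm 2

The means of $\hat D$ and $\hat J$ are $D$ and $J$ with $\tilde y$ in place of $\hat y$. By (1), the biases are $O(\epsilon D)$.

Condition on the output of step (5). Each conditional mean has the form $\sum_k\rho_k\varphi(z_k)$ with $|\varphi|\le1+F^2$, so its variance is $O(D)$ by Lemma 2(i). In the same way, $V=\sum_k\rho_k(1+F(z_k)^2)$ satisfies $\mathbb EV^2=O(D^2)$.

The conditional standard deviations of $Y_kY'_k$ and $y_{z_k}Y_k$ are at most $F(z_k)^2+Cs$. Since $\sum_k\rho_k\le d+1$, the triangle inequality bounds those of $\hat D$ and $\hat J$ by $V+C(d+1)s$. On the event in Lemma 2(ii) we have $s\le4V$, and $s\le4^{d+1}$ always. Hence $\mathbb Es^2=O(D^2)$.

Both estimators thus have variance $O(d^2D^2)$. Step (7) gives error $O(\epsilon D)$ with probability $0.9$, and we rescale $\epsilon$ by a constant.

There are $\tilde O(\epsilon^{-2})$ runs of the predictor, each with $\tilde O(\kappa^2)$ iterations and $s=O(\kappa^2)$. By Markov's inequality, the sum of $B_t^2$ over all runs and iterations is $\tilde O(\kappa^4/\epsilon^2)$ with probability $0.99$. On that event every $\log B_t$ is $O(\log(\kappa/\epsilon))$. Stopping when the corresponding budget is exceeded gives an $\epsilon$-evaluator with $\tilde O(\kappa^4/\epsilon^2)$ queries in the worst case.

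### 4.5 The whole algorithm for choosing $\alpha$

Appendix E shows that polylogarithmically many calls to an $\epsilon'$-evaluator, with $\epsilon'=\epsilon/\mathrm{polylog}(\kappa/\epsilon)$, determine $E$ everywhere within $\epsilon$. Knowing $E$ within $\epsilon/2$ solves selection. We obtain the following theorem.

**Theorem 3.** (Upper bounds) *In the model of Section 2, for every $K$, one can output a function that with probability at least $2/3$ is within $\epsilon$ of $E$ throughout $[\kappa^{-2},1]$. This takes $\tilde O(\kappa\Gamma/\epsilon)$ quantum queries or $\tilde O(\kappa^4/\epsilon^2)$ classical queries. The same bounds hold for evaluation, and for selection among any number of candidates.*

Theorems 1–3 give the table in the introduction. In particular, fix a small $\epsilon$ and let $K=\Theta(\kappa^\sigma)$. For $0\le\sigma\le1$, the quantum and classical exponents of $\kappa$ are $2$ and $4$. For $1<\sigma<2$, the quantum exponent is $3-\sigma$, while the classical exponent is at least $5-\sigma>2(3-\sigma)$.

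## 5 Conclusions

For $K\le c_0\kappa^2$ and small error, we have determined up to logarithms the quantum query complexity of the cross-validation task of [3]. The factor $L$ can be removed, and the dependence on the error is $1/\epsilon$. The dependence on $\kappa$ is quadratic up to $K=\kappa$ and falls to linear at $K=c_0\kappa^2$. On the polynomial scale, $K=\kappa$ is also the point at which the speedup over classical algorithms becomes more than quadratic.

For $1<\sigma<2$, the classical exponent lies between $5-\sigma$ and $4$, and we have not determined it.

## Appendix A: Proof of Lemma 1

Put $k=K-1$ and $s_j=(H_j-\bar H)/(4\sqrt n)$ for $j\le K$. Then $\sum_js_j=0$ and $s_j^Ts_l=(\delta_{jl}-1/K)/16$. The prediction on a row $x$ is $x^Tw/\sqrt{4n}$. After multiplication by $4K/k$, the objective of the $l$th turn is
$$\big(v^T\Sigma v-2\mathbf c^Tv+q\big)+\frac1k\sum_{j\ne l}\Big(\frac a2h^Tv+s_j^Tv'\Big)^2+\Big(\frac{\mathbf 1^Tv''}{2\sqrt n}-1\Big)^2+\nu\|w\|^2. \tag{6}$$
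The block $v''$ decouples. Its minimizer has norm $2u$ and predicts $u$ on the anchor.

Fix $\omega=h^Tv$. The unique optimal $v'$ lies in the span of the $s_j$ with $j\ne l$, and it is invariant under their permutations. It is therefore a multiple of their sum $-s_l$. With $t=s_l^Tv'$, we get $s_j^Tv'=-t/k$ for $j\ne l$, and $\|v'\|^2=16Kt^2/k$. The terms of (6) that involve $v'$ become
$$(a\omega/2-t/k)^2+\beta(t/k)^2 .$$
Their minimum is $\chi\omega^2$, attained at $t=ka\omega/(2(1+\beta))$. Minimizing over $v$ now gives the stated formula.

The held-out probe receives $p=a\omega/2+t=g\omega$. Since $t=kp/(1+\beta+k)$, the claim about $\|v'_l\|$ follows. Averaging over the four groups of held-out rows shows that $4J=u+\mathbf c^Tv$ and that $4D$ is the denominator in (2).

At $\mu_1$ we have $\nu=\Theta(\kappa^{-2})$ and $\beta=\Theta(K^2/\kappa^2)$.

* If $K\le\kappa$, then $a=1/K$ and $\beta=O(1)$. Hence $g=\Theta(1)$ and $\chi\le a^2\beta=O(\kappa^{-2})$.
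* If $K>\kappa$, then $a=1/\kappa$. Hence $g=\Theta((1+\kappa^2/K)/\kappa)$ and $\chi\le\kappa^{-2}$.

At $\mu_2$ we have $u=9/10$ and $\beta=\Theta(K^2)$, so $g=O(1)$. ∎

## Appendix B: Proof of Theorem 2

We use the Gaussian Distinguishing theorem of Aaronson and Ambainis [15, Theorem 2 and Section 4]. It concerns the inner products of a standard Gaussian vector with $k$ known unit vectors whose pairwise inner products are at most $\delta$ in absolute value. Distinguishing these $k$ variables from independent standard Gaussians, with constant bias, requires $\Omega\big(1/(\delta\log(k/\delta))\big)$ adaptive classical queries.

Taking $c_0$ small forces $\kappa$ to be large and $K\le n$. Below, $o(1)$ refers to $\kappa\to\infty$, uniformly in $K$.

*1. The core.* Put $\gamma=1/\ln n$, $\iota=\mathbf 1/\sqrt n$ and $\hat H=H/\sqrt n$. With $e_j$ the standard basis, the matrices $P_j=\iota e_j^T$ form an orthonormal family in the Frobenius inner product. So do the matrices $Q_j=\hat He_j\iota^T$.

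For $0\le\tau\le1$, let $Z_1,Z_2$ be jointly Gaussian $n\times n$ matrices, each with independent standard entries, and with cross-covariance $\tau\sum_jP_j\otimes Q_j$. The full covariance has eigenvalues in $[1-\tau,1+\tau]$. Its off-diagonal entries are at most $\tau n^{-3/2}$ in absolute value.

The core consists of equally many copies of the rows of $\sqrt n\,W$, where
$$W=\begin{pmatrix}U&0\\ \hat H&V\end{pmatrix},\qquad U=\frac{\gamma Z_1}{\sqrt n},\quad V=\frac{\gamma Z_2}{\sqrt n}.$$
The response is $1/10$ on the first $n$ rows and $0$ on the others, so $q=1/200$. Entries are clipped to $[-1,1]$. With probability $1-o(1)$ no clipping occurs, so we analyze the unclipped matrix.

With $e=(\iota,0)$, we have $\Sigma=W^TW/(8n)$ and $\mathbf c=W^Te/(40\sqrt n)$. At $\mu_1$ put $\lambda=8n\nu\in[2,3]$ and
$$\Psi(W)=h^T(W^TW+\lambda I)^{-1}W^Te .$$
Lemma 1 and the Sherman–Morrison formula give
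$$p=\frac{g\sqrt n\,\Psi/5}{1+\chi h^T(\Sigma+\nu I)^{-1}h},\qquad\text{so}\qquad |p|=\Theta(\Gamma)\,|\Psi|. \tag{7}$$

*2. The size of $\Psi$.* The function $\Psi$ is a matrix element, between unit vectors, of the resolvent of $\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$ at $i\sqrt\lambda$. Its first three derivatives with respect to the operator norm are therefore bounded by absolute constants. Block inversion gives
$$\Psi=-\frac{(V\iota)^T\hat H\,(U^T\iota)}{\lambda(1+\lambda)}+O\big((\|U\|+\|V\|)^3\big).$$
Hence the mixed derivative of $\Psi$, in direction $P_j$ for $U$ and $Q_j$ for $V$, equals
$$-\frac1{\lambda(1+\lambda)}+O(\|U\|+\|V\|).$$
By Gaussian integration by parts, $\frac d{d\tau}\mathbb E_\tau\Psi$ is $\gamma^2/n$ times the sum of the expectations of these $n$ derivatives. Since $\mathbb E\|Z_i\|\le2\sqrt n$,
$$\frac d{d\tau}\mathbb E_\tau\Psi=-\gamma^2\Big(\frac1{\lambda(1+\lambda)}+O(\gamma)\Big).$$
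Also $\mathbb E_0\Psi=0$, because $\Psi$ is odd in $V$. Thus $|\mathbb E_\tau\Psi|=\Omega(\gamma^2\tau)$.

As a function of $(Z_1,Z_2)$, $\Psi$ is $O(\gamma/\sqrt n)$-Lipschitz. By the Gaussian Poincaré inequality, its standard deviation is $O(\gamma/\kappa)=o(1/\Gamma)$.

Set $\tau_1=C/(\gamma^2\Gamma)$ with $C$ large. The assumption on $K$ ensures $\tau_1\le1$. By (7), with probability $1-o(1)$ we have $p=o(1)$ when $\tau=0$, and $|p|\ge1$ when $\tau=\tau_1$.

*3. The errors.* The following statements hold with probability $1-o(1)$. Write
$$S=4\|b-\hat b\|^2=\big(v^T\Sigma v-2\mathbf c^Tv+q\big)+p^2+(1-u)^2+\frac{\|w_l\|^2}{4n}.$$
Compare the minimum of (6) with its value at $(v,v')=0$. This shows that the first bracket plus $\nu\|(v,v'_l)\|^2$ is at most $q$.

If $\tau=0$, then at $\mu_1$ we get $S\le1/200+o(1)$ and $4D\ge2-o(1)$. Hence $E(\mu_1)\le1/400+o(1)$.

If $\tau=\tau_1$, then $S\ge1$ and $4D\le12\|b\|^2+2S\le3.02+2S$. Hence $E(\mu_1)\ge1/6$.

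At $\mu_2$, in both cases, $|p|\le\|(v,v'_l)\|\le\|\mathbf c\|/\nu=o(1)$. Equation (2) gives $E(\mu_2)=1/121+o(1)$.

These three values are separated by more than $1/200$, so either task distinguishes $\tau=0$ from $\tau=\tau_1$. Each input query is simulated by at most one query to a Gaussian variable. The cited theorem, with $k=2n^2$ and $\delta=\tau_1n^{-3/2}$, gives $\Omega(\kappa^3\Gamma/\log^3\kappa)$. ∎

## Appendix C: Proof of Lemma 2

Fill $4^d$ slots with independent samples from $m$. For $j=d,\dots,1$ there are $4^j$ slots, possibly empty, each of weight $4^{-j}$. Apply the $j$-test to the occupied slots. Output every point whose estimate is at least $2^j$, with its current weight, and empty its slot.

Then divide the slots into groups of four. From each group independently keep one uniformly random slot, and multiply its weight by four. After the round $j=1$, output the remaining point, if there is one, with weight $1$.

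If all tests succeed, a point output in round $j$ has $F\ge2^{j-1}$. Since $d\,32^{-d}\le16^{-d}$, this proves (ii).

The weighted sum of $\varphi$ over the output points and the occupied slots is a martingale. Its initial mean is $\int\varphi\,dm$, and its initial variance is at most $4^{-d}\int\|\varphi\|^2dm$. In particular, the expected weighted sum of a nonnegative function over the occupied slots never exceeds its integral.

Round $j$ adds conditional variance at most $4^{1-2j}\sum\|\varphi(z)\|^2$, where the sum is over the points still in slots after the test. A point with $F\ge2^{j+1}$ remains with conditional probability at most $32^{-d}$. The expected added variance is therefore at most
$$4^{1-j}\int\|\varphi\|^2\big(1_{\{F<2^{j+1}\}}+32^{-d}\big)\,dm .$$
Summing the geometric series and using $F\le2^d$ proves (i). ∎

## Appendix D: Proof of Lemma 3

*1. One iteration.* Write $\mathbb E_t$ for expectation conditional on the history before iteration $t$, and put $F=|\phi^t|_s$. The noise $\xi^t=\psi^t-\phi^t$ has $\mathbb E_t\xi^t=0$. Given the points and weights, the $\Phi_k$ are independent and unbiased, with mean square error at most $1/\rho_k$ in the norm $|\cdot|_s$.

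Let $h_1,\dots,h_s$ be fixed Hilbert-space-valued functions with $\|h_r(z)\|\le\bar h(z)$. We claim that
$$\frac1s\sum_r\mathbb E_t\Big\|\int h_r\,\xi^t_r\,dm\Big\|^2\le C\int\bar h^2\,dm. \tag{8}$$
Split each variance by conditioning on the points and weights. By Lemma 2(i), their randomness contributes at most $C\int\bar h^2F^2/(1+F^2)\,dm$ to the left side. The errors of the $\Phi_k$ contribute at most $\mathbb E_t\sum_k\rho_k\bar h(z_k)^2=\int\bar h^2dm$. This proves (8).

Next, $\|\psi^t\|_1\le\sum_k\rho_k|\Phi_k|_s$. Given the points and weights, the root mean square of this sum is at most
$$\sum_k\rho_kF(z_k)+\sum_k\rho_k^{1/2}.$$
On the event in Lemma 2(ii), the second sum is at most $2\sum_k\rho_k(1+F(z_k))$. It is always at most $2^{d+1}$. Applying Lemma 2(i) to $\varphi=1+F$ yields
$$\mathbb E_t\|\psi^t\|_1^2\le C\Big(1+\int|\phi^t|_s^2\,dm\Big). \tag{9}$$

*2. Stability.* Put $P_r=(1-\eta)I-\eta T_r$ and $f_r^*=(I+T_r)^{-1}y$. Skew-symmetry gives, in $L^2(m)$,
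$$\|P_r\|^2\le(1-\eta)^2+4\kappa^2\eta^2\le1-\eta,\qquad \|f_r^*\|^2+\|T_rf_r^*\|^2\le1 .$$
The update is $f_r^{t+1}=P_rf_r^t+\eta y+\eta\xi_r^t$. Therefore
$$f_r^t=(I-P_r^t)f_r^*+\eta\sum_{t'<t}P_r^{t-1-t'}\xi_r^{t'}, \tag{10}$$
$$\phi_r^t=f_r^*+P_r^tT_rf_r^*-\eta\sum_{t'<t}P_r^{t-1-t'}T_r\xi_r^{t'} .$$
Noise terms from different iterations are orthogonal in expectation. Apply (8) with the $L^2(m)$-valued functions $h_r(z)=P_r^{t-1-t'}T_r(\cdot,z)$, whose squared norms are at most $4\kappa^2(1-\eta)^{t-1-t'}$. This gives
$$\mathbb E\int|\phi^t|_s^2\,dm\le4+C\kappa^2\eta=O(1).$$
By (9), $\mathbb E\|\psi^t\|_1^2=O(1)$. Since $f^t$ is a convex combination of $0$ and the earlier $\psi^{t'}$, we obtain $\mathbb EB_t^2=O(\kappa^2)$.

*3. The output.* Define $\tilde y_i=\langle q_i,(I-P^{t_0})f^*\rangle$, using the kernel of the fold that contains $i$. By (5),
$$|\tilde y_i-\hat y_i|\le2\kappa(1-\eta)^{t_0/2}\le\epsilon.$$
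By (10), $\mathbb EY_r=\tilde y_{i_r}$.

For a fixed $r$, apply (8) with $h_r=(P_r^\dagger)^{t_0-1-t'}q_{i_r}$ and all other functions zero. Summing over $t'$ gives
$$\operatorname{Var}\langle q_{i_r},f_r^{t_0}\rangle\le Cs\kappa^2\eta=O(s).$$
Each sample in step (4) is bounded by $2\kappa\int|f_r^{t_0}|\,dm$, so that step adds variance at most $s$.

Finally, each $j$-test costs $O(dB_t^2)$ queries, and so does step (3). An iteration therefore costs $O(B_t^2\log^2B_t)$. By Minkowski's inequality,
$$\frac1s\sum_r\Big(\int|f_r^{t_0}|\,dm\Big)^2\le\|f^{t_0}\|_1^2,$$
so step (4) costs at most $s+B_{t_0}^2$. ∎

## Appendix E: Learning the whole error curve

Cover $[\kappa^{-2},1]$ by $O(\log\kappa)$ subintervals of the form $[\mu_0,2\mu_0]$. On each of them, expand $G_l^{-1}$ in a Neumann series around $3\mu_0/2$. The $j$th term of the resulting series for $\hat y_i$ is at most $3^{-j}\kappa/2$ in absolute value.

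Hence there are real polynomials $P_D,P_J$ of degree at most $d=O(\log(\kappa/\epsilon))$ that are within $\epsilon'D$ of $D,J$ on this subinterval. Here $\epsilon'$ is a sufficiently small constant multiple of $\epsilon/d$.

Starting with $I=[\mu_0,2\mu_0]$, call the $\epsilon'$-evaluator at $d+1$ Chebyshev nodes of $I$, and interpolate to obtain $\tilde D$ and $\tilde J$. Suppose for now that all calls succeed. The Lebesgue constant is $O(\log d)$, so throughout $I$,
$$|\tilde D-D|,\ |\tilde J-J|\le\frac{\epsilon}{100}\max_ID .$$
Accept $I$ if $\min_I\tilde D\ge\frac14\max_I\tilde D$. Otherwise bisect $I$ and repeat on both halves. On an accepted interval we have $\max_ID\le5\min_ID$, so $1-2\tilde J/\tilde D$ is within $\epsilon$ of $E$ by (1).

It remains to count the intervals. An interval is accepted whenever $\max_IP_D\le2\min_IP_D$. This holds in each of two cases.

* Every complex root of $P_D$ is at distance at least $2d|I|$ from $I$. Then $|P_D'/P_D|\le1/(2|I|)$ on $I$. Consequently only $O(d^2)$ intervals are bisected at each depth.
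* The length $|I|$ is at most a small multiple of $\mu_0/(d\kappa)^2$. Here we use $1/5\le P_D\le2\kappa^2$ and Markov's inequality for polynomials. Consequently the depth is $O(\log(d\kappa))$.

The total number of calls is thus polylogarithmic in $\kappa/\epsilon$. We stop if this number is exceeded, and we replace each call by a median of repetitions so that all calls succeed with probability at least $2/3$. ∎
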